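# Ranking and selecting granular time series in short panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many periods are needed to find the granular series in a panel of $n$ series. The panel has a bounded number of granulars, possibly none, and at most $r$ latent factors of any strength. The data are strongly mixing with generalized exponential tails, and bounds on the variances and on the idiosyncratic spectrum are known. Let $\theta$ be the strength of the granulars, measured by the diagonal of the concentration matrix. When $\theta$ exceeds a constant, $(1+n/\theta^2)^{(r+1)/(r+2)}$ periods suffice to rank the granulars first and $(1+n/\theta^2)^{(2r+1)/(2r+2)}$ periods suffice to select them exactly, up to logarithmic factors. Lower bounds for Gaussian panels show that both exponents are optimal. Under the loading inequality used by Brownlees and Mesters (2021), imposed with a fixed margin, about $\sqrt n$ periods suffice, whereas their procedure needs at least $n$.

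*JEL classification:* C33, C38

*Keywords:* Granularity, Weak factors, Minimax rates, Short panels

## 1. Introduction

Shocks to a few firms or sectors can move a whole economy (Gabaix, 2011; Acemoglu et al., 2012). Brownlees and Mesters (2021), henceforth BM, turned the search for such granular units into a statistical problem. Their main results, Corollaries 1 and 2, state that the column norms of the inverse sample covariance matrix rank the granulars first and reveal their number. These results allow weak loadings. However, they take the number of periods $T$ to be of order $n^{2/\gamma-1}$ with $\gamma<1$, they restrict the strength of the latent factors, and they assume that at least one granular exists.

Kapetanios et al. (2021) allow $T<n$ and an empty granular set, but their method is built on principal components and targets pervasive units. This leaves the question of how short a panel can be when the granulars are weak.

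In this paper we answer that question up to logarithmic factors. We keep the dependence and tail conditions of BM and allow at most $r$ latent factors of any strength. We assume known bounds on the number of granulars, the variances and the idiosyncratic spectrum. If the granular strength $\theta$ exceeds a constant, the optimal sample sizes are

$$
\Big(1+\frac n{\theta^2}\Big)^{\frac{r+1}{r+2}}\ \text{ for ranking},\qquad
\Big(1+\frac n{\theta^2}\Big)^{\frac{2r+1}{2r+2}}\ \text{ for selection}.
$$

Both are of smaller order than $n$, even for bounded $\theta$. The exponents depend on the number of latent factors but not on the number of granulars. As soon as there is one latent factor, selection has a larger exponent than ranking. The loading inequality used by BM places a panel in the case $r=0$, so about $\sqrt n$ periods suffice in their setting.

Our procedures use a few low order moments of a residual covariance matrix. Dicker (2014) and Kong and Valiant (2018) showed that such moments can be estimated from fewer observations than variables. We determine how many moments granular detection requires, and we estimate them under serial dependence and factors of unbounded strength.

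Section 2 states the problem. Section 3 presents the procedures and the upper and lower bounds. Section 4 discusses related methods and Section 5 concludes. Proofs are in Appendix A.

## 2. The granular detection problem

We observe $y_t\in\mathbb R^n$ for $t=1,\dots,T$. For an unknown set $G$ of size $k\ge0$, the model of BM is

$$
y_{G,t}=\Lambda_1f_t+g_t,\qquad y_{G^c,t}=\Lambda_2f_t+\beta g_t+\epsilon_t. \tag{1}
$$

Here $f_t$ contains the latent factors, $g_t$ the granular shocks and $\epsilon_t$ the non-granular shocks. Write $\Sigma=\operatorname{Var}(y_t)$, $K=\Sigma^{-1}$ and $\Sigma_\epsilon=\operatorname{Var}(\epsilon_t)$. The *ranking problem* is to order the series so that all of $G$ precedes all of $G^c$. The *selection problem* is to recover $G$.

Fix integers $r\ge0$ and $\bar k\ge1$ and a constant $M>1$. The numbers $\kappa\in[1,M]$ and $\theta>1$ may depend on $n$.

**Assumption 1.**

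(i) The shocks have mean zero, $\epsilon_t$ is uncorrelated with $(f_t,g_t)$, $\Sigma\succ0$, $\dim f_t\le r$ and $k\le\bar k$.

(ii) $\mathbf I\preceq\Sigma_\epsilon\preceq\kappa\mathbf I$ and $\max_i\Sigma_{ii}\le M$.

(iii) $K_{ii}\ge\theta$ for every $i\in G$.

The lower bound in (ii) fixes the unit of measurement. We impose no sparsity and no further condition on the factor loadings. Parts (i) and (ii) give

$$
\operatorname{Var}(c'y_t)\ge\|c_{G^c}\|^2\qquad\text{for all }c\in\mathbb R^n. \tag{2}
$$

Since $1/K_{jj}$ is the residual variance of series $j$ given the others, (2) implies $K_{jj}\le1$ for $j\notin G$. Thus $\theta$ measures the separation between the two groups.

To express $\theta$ in terms of loadings, write

$$
y_{G^c,t}=\beta y_{G,t}+(\Lambda_2-\beta\Lambda_1)f_t+\epsilon_t. \tag{3}
$$

Let $\beta_i^\perp$ be the component of the column $\beta_i$ orthogonal to the columns of $\Lambda_2-\beta\Lambda_1$. Taking the inner product of (3) with $\beta_i^\perp$ shows that $K_{ii}\ge\|\beta_i^\perp\|^2/\kappa$. Loadings of size $n^{-1/2}$ correspond to bounded $\theta$, and pervasive loadings to $\theta$ of order $n$.

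## 3. Methodology

### 3.1. Residual moments

Let $I$ contain one or two indices, and let $\Pi$ be the projection onto the coordinates outside $I$. *Controls* are variables $z_t=U'y_t$ with $\Pi U=U$. Let $\Gamma$ be the residual covariance matrix in the population regression of $y_t$ on $z_t$, with $U$ treated as fixed. Define

$$
\Omega=\Pi\Gamma\Pi,\qquad H_l=\big[\Gamma(\Pi\Gamma)^l\big]_{II},\quad l=0,1,\dots \tag{4}
$$

Each $H_l$ is a scalar or a $2\times2$ matrix. Our procedures use $H_0,\dots,H_d$ and a scale parameter $\tau$. We take $d=r+1$ for ranking and $d=2r+1$ for selection.

### 3.2. Identification of the ranking

Let $I=\{i,j\}$ and $d=r+1$. For polynomials $P(x)=\sum_sP_sx^s$ and $Q(x)=\sum_sQ_sx^s$ with coefficients in $\mathbb R^I$, put

$$
\langle P,Q\rangle=\sum_{s,t}\tau^{-s-t}P_s'H_{s+t}Q_t,\qquad |P|^2=\sum_s\|P_s\|^2 .
$$

We regard the coordinate vectors $e_i,e_j$ as constant polynomials. Given a tolerance $\delta>0$, say that *$i$ dominates $j$* if

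$$
\begin{aligned}
(e_j'P(0))^2&\le\langle P,P\rangle+\delta|P|^2&&\text{whenever }2\deg P\le d,\\
\langle P,e_i\rangle^2&\le4M\langle P,xP\rangle+\delta|P|^2&&\text{whenever }2\deg P+1\le d.
\end{aligned} \tag{5}
$$

The first condition says that the moments are compatible with a non-granular shock in series $j$. The second says that they are compatible with its absence from series $i$. Each condition asks whether a matrix of fixed size is positive semidefinite.

**Lemma 1.** *There are $\delta\in(0,1)$ and $C_*\ge M$, depending only on $r$ and $M$, with the following property. Let Assumption 1 hold and $C_*\le\tau\le\theta/C_*$. Let $i\in G$ and $j\notin G$, and let the controls include every granular series other than $i$. If $\|\tilde H_l-H_l\|\le\tau^l/C_*$ for $0\le l\le r+1$, then, with $\tilde H_l$ in place of $H_l$, series $i$ dominates $j$ and $j$ does not dominate $i$.*

We use this value of $\delta$ from now on.

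### 3.3. Identification of the granular set

Let $I=\{i\}$ and $d=2r+1$. For $a\in[0,1]^r$ define

$$
p_a(x)=(1-x)\prod_{s=1}^r(1-a_sx)^2=\sum_{l=0}^dp_{a,l}x^l,\qquad
V=\max_{a\in[0,1]^r}\sum_{l=0}^dp_{a,l}\,\tau^{-l}H_l. \tag{6}
$$

The statistic $V$ acts as a residual variance. Each double root of $p_a$ cancels one latent factor, so the factors need not be estimated consistently.

**Lemma 2.** *Let Assumption 1 hold, and let the controls include every granular series other than $i$.*

*(i) If $i\notin G$ and $\tau\ge\kappa$, then $V\ge1$.*

*(ii) If $i\in G$ and $\tau\ge1$, then $V\le\tau/\theta$.*

### 3.4. Estimation

The next assumption consists of parts (i) and (ii) of Assumption 3 in BM.

**Assumption 2.** The process $x_t=\Sigma^{-1/2}y_t$ is strictly stationary. For fixed positive constants $C_1,C_2,\gamma_1,\gamma_2$, its strong mixing coefficients satisfy $\alpha(m)\le\exp(-C_1m^{\gamma_1})$, and $\Pr(|u'x_t|>s)\le\exp(1-(s/C_2)^{\gamma_2})$ for all unit vectors $u$ and all $s>0$.

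Put $L=\log(nT)$, $q=r+\bar k$ and $T_0=\lfloor T/(2d+6)\rfloor$. Form $2d+6$ consecutive blocks of length $T_0$ and retain every second one. The first two retained blocks are the *pilot blocks*. The others are the *main blocks*, numbered $0,\dots,d$. For each $I$ and each set $S$ disjoint from $I$ with $|S|\le2\bar k$, proceed as follows.

1. Let $Y_1,Y_2$ be the pilot data matrices, with dates in rows and the series in $I$ removed. Let the columns of $R$ be $q$ leading right singular vectors of $Y_1Y_2'$. Take $y_{S,t}$ and $R'Y_2y_{I^c,t}$ as controls.
2. In main block $l$, regress $y_t$ on the controls by least squares. Let $\hat\Gamma_l$ be the average outer product of the residuals.
3. Set $\hat H_l=[\hat\Gamma_l\Pi\hat\Gamma_{l-1}\Pi\cdots\Pi\hat\Gamma_0]_{II}$.

**Lemma 3.** *Fix $d$ and $\eta>0$, and let Assumptions 1(i)–(ii) and 2 hold. There is a constant $C$ such that, if $n\ge C$ and $T\ge L^C$, then with probability at least $1-n^{-\eta}$,*

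$$
\|\hat H_l-H_l\|\le L^CT^{-1/2}(1+n/T)^{l/2}\qquad\text{for all }I,\ S\text{ and }0\le l\le d.
$$

*Here $H_l$ is evaluated at the controls of step 1.*

The bound does not involve $\|\Sigma\|$, which may be of order $n$. Removing this dependence is the purpose of the pilot step.

Lemmas 1 and 2 require the other granulars to be among the controls. We arrange this by searching over sets $A,B$ of size at most $\bar k$.

*Ranking rule.* If neither of $A,B$ contains the other, put $i=\min(A\setminus B)$, $j=\min(B\setminus A)$ and $S=(A\cup B)\setminus\{i,j\}$. Say that $A$ *beats* $B$ if, according to the estimated moments, $i$ dominates $j$ and $j$ does not dominate $i$. Call $A$ a *winner* if it beats every such $B$. Order the series by the number of winners that contain them, largest first.

*Selection rule.* Let $\hat V(i,S)$ be (6) with estimated moments. For a fixed margin $\varrho\in(0,1/2)$, set

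$$
\hat W_i(\tau)=\max_A\min_B\hat V\big(i,(A\cup B)\setminus\{i\}\big),\qquad
\hat G=\{i:\hat W_i(\tau)<1-\varrho\}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $\eta>0$. There is a constant $C$, depending only on $r,\bar k,M,\varrho,\eta$ and the constants in Assumption 2, such that the following holds for $n\ge C$.*

*(i) If $C_*\le\tau\le\theta/C_*$ and*

$$
T\ge L^C(1+n/\tau^2)^{(r+1)/(r+2)},
$$

*then with probability at least $1-n^{-\eta}$ the ranking rule places every granular strictly ahead of every non-granular.*

*(ii) If $\kappa\le\tau\le(1-2\varrho)\theta$ and*

$$
T\ge L^C(1+n/\tau^2)^{(2r+1)/(2r+2)},
$$

*then $\Pr(\hat G=G)\ge1-n^{-\eta}$. This includes the case $G=\emptyset$.*

Taking $\tau$ proportional to $\theta$ gives the rates in the introduction.

We now return to the setting of BM. Let $\Phi$ and $\Psi$ be the coefficient matrix and the residual covariance in the population regression of $y_{G^c,t}$ on $y_{G,t}$. Let $\kappa_\Psi$ be the condition number of $\Psi$. In the notation of BM these matrices are $\hat\gamma$ and $\hat U\hat U'+\Sigma_\epsilon$, and without latent factors they are $\beta$ and $\Sigma_\epsilon$.

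The proofs of Lemmas 1–4 in BM rest on inequalities at least as strong as $\|\Phi_i\|>\kappa_\Psi$. That inequality allows the latent factors to be absorbed into the error term, so our procedure can be run with $r=0$. For this case define also

$$
\hat\tau=\min_{|S|\le\bar k}\ \max_{j\notin S}\hat H_0(\{j\},S),\qquad
\hat s_i=\sup_{\tau\ge\hat\tau}\hat W_i(\tau)/\tau .
$$

These scores need no input other than $\bar k$.

**Corollary 1.** *Let Assumptions 1(i) and 2 hold. Suppose that the variances are bounded, that the eigenvalues of $\Psi$ are bounded away from zero and infinity, and that $\|\Phi_i\|^2\ge(1+c)\kappa_\Psi^2$ for all $i\in G$ and a fixed $c>0$. For every $\eta>0$ there is $C$ such that, if $n\ge C$ and $T\ge L^C\sqrt n$, the following hold with probability at least $1-n^{-\eta}$.*

*(i) $\hat s_i<\hat s_j$ for all $i\in G$ and $j\notin G$.*

*(ii) If the data are scaled so that the smallest eigenvalue of $\Psi$ is one, the selection rule with $r=0$, $\tau=\kappa_\Psi$ and $\varrho=c/(2+2c)$ returns $G$.*

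### 3.5. Optimality

The lower bounds use serially independent Gaussian panels, which satisfy Assumption 2 with $\gamma_2=2$ and $C_2=\sqrt2$.

**Theorem 2.** *Fix $1\le k\le\bar k$. Consider the serially independent Gaussian panels that satisfy Assumption 1 with $\Sigma_\epsilon=\mathbf I$, and let $n\to\infty$.*

*(i) If $T=o\big((n/\theta^2)^{(r+1)/(r+2)}\big)$, every ranking procedure has worst-case error probability at least $1/2-o(1)$ over such panels with exactly $k$ granulars.*

*(ii) If $T=o\big((n/\theta^2)^{(2r+1)/(2r+2)}\big)$, every estimator of the number of granulars has worst-case error probability at least $1/2-o(1)$ over such panels with $k-1$ or $k$ granulars.*

Hence neither exponent in Theorem 1 can be lowered. For $r=0$, $k=1$ and a large constant $\theta$, the panels constructed for part (i) also satisfy Assumption 1 of BM, including (iv\*). So the order $\sqrt n$ in Corollary 1 cannot be lowered under their conditions either.

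## 4. Comparison to other methods

### 4.1. Principal components based methods

Bai and Ng (2006), Parker and Sul (2016) and Kapetanios et al. (2021) compare individual series with estimated factors. Sample principal components become informative about a factor of strength $\theta$ only when $T$ is at least of order $n/\theta^2$ (Baik et al., 2005; Onatski, 2012). When $\theta\le n^{1/2-c}$ for some $c>0$, the sample sizes in Theorem 1 are smaller than this by a power of $n$.

Our pilot step combines the cross-data matrix of Yata and Aoshima (2010) with a Nyström-type approximation (see Halko et al., 2011). It only reduces the strength of large factors and does not have to detect the granular shocks.

### 4.2. Hub detection and subset selection

Sánchez Gómez et al. (2025) recover hubs of general Gaussian graphical models when the ratio of squared column norms of $K$ between hubs and other nodes grows like $n^b$, with $0<b\le1$. With the sample covariance matrix, their guarantee needs $T$ of order at least $n^{3-2b}$. They also treat structured covariance estimators.

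Sood and Hastie (2024) prove that column subset selection is consistent when $T$ is proportional to $n$. They take $k$ as known and assume no latent factors, spherical Gaussian errors, and order $n^{1/2+c}$ or more non-vanishing loadings per granular. Such loadings give $\theta\gtrsim n^{1/2+c}$, for which the requirement in Theorem 1 is polylogarithmic.

### 4.3. Moment based methods

Kong and Valiant (2018) estimate a regression error variance from independent observations by combining moments of the type (4). They obtain sample sizes of the form $n^{1-1/m}$, where $m$ depends on the desired accuracy, and they prove corresponding lower bounds. The idea of combining moments and the order of the error in Lemma 3 are due to them and, for the first moment, to Dicker (2014). The $\sqrt n$ barrier for detecting a dense signal is also known in that literature.

Their bounds depend on the largest eigenvalue of the design covariance. Ours do not, and the degree of our polynomials is set by the number of latent factors.

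Other devices in our proofs are standard. They are tournaments of tests (Birgé, 1983), moment comparison for discrete measures (see Wu and Yang, 2020), the weak distinguishability of subcritical spikes (Onatski et al., 2013), and Gaussian tilting as used for spherical integrals (Guionnet and Maïda, 2005).

## 5. Conclusion

Under Assumptions 1 and 2, and for granular strength above a constant, we have found the optimal sample size exponents for ranking and for selection. Weak granulars can be recovered from a vanishing number of periods per series, even next to strong latent factors.

Several limitations remain. We have not optimized the logarithmic factors or the constant lower bounds on $\theta$. Apart from the ranking in Corollary 1(i), our rules use bounds on the idiosyncratic spectrum, which the rules of BM do not need. Some such restriction is unavoidable once $k=0$ is allowed, since every panel satisfies (1) with $G=\emptyset$ and $\Sigma_\epsilon=\Sigma$. Finally, the subset search is polynomial in $n$ only for fixed $\bar k$, and we have not studied finite sample performance.

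## Appendix A. Proofs

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius and Schatten norms. The constant $C$ may change from line to line. Since $L\to\infty$, constant factors are absorbed into powers of $L$. We begin with four auxiliary propositions.

**Proposition 1.** *Let Assumption 1(i)–(ii) hold. Write $\Omega=\sum_s\lambda_s\phi_s\phi_s'$ with $\lambda_s>0$ and orthonormal $\phi_s$. Let $W'y_t$, with $\Pi W=W$, be the best linear predictor of $y_{I,t}$ from $y_{I^c,t}$. Let $\mu$ be the matrix-valued measure that puts mass $(K_{II})^{-1}$ at zero and mass $\lambda_sW'\phi_s\phi_s'W$ at $\lambda_s/\tau$ for each $s$.*

*(i) $\int x^l\,d\mu=\tau^{-l}H_l$ for every $l\ge0$.*

*(ii) If the controls include all series in $G\setminus I$, then every $\phi_s$ vanishes on $G$, every $\lambda_s$ is at least one, and at most $r+|G\cap I|$ of the $\lambda_s$ exceed $\kappa$.*

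**Proof.** The prediction error $y_{I,t}-W'y_t$ has covariance $(K_{II})^{-1}$. It is uncorrelated with $y_{I^c,t}$, and hence with the controls. Therefore $H_0=(K_{II})^{-1}+W'\Omega W$, and the columns of $\Pi\Gamma$ indexed by $I$ equal $\Omega W$. Thus $H_l=W'\Omega^{l+1}W$ for $l\ge1$, which proves (i).

Since $\Omega U=0$, we have $U'\phi_s=0$. So $\phi_s$ vanishes on $G\setminus I$, and it vanishes on $I$ by construction. By (2),

$$
\lambda_s=\min_c\operatorname{Var}\big((\phi_s-Uc)'y_t\big)\ge\min_c\|(\phi_s-Uc)_{G^c}\|^2\ge\min_c\big(\phi_s'(\phi_s-Uc)\big)^2=1 .
$$

By (3), the residual covariance of $y_{G^c,t}$ given $y_{G\setminus I,t}$ is $\Sigma_\epsilon$ plus a matrix of rank at most $r+|G\cap I|$. Deleting coordinates and adding controls cannot increase the number of eigenvalues above $\kappa$. □

**Proposition 2.** *Let Assumption 2 hold. Let $X$ have rows $x_t'$ for the dates of one retained block, and let $\mathcal F$ be generated by the earlier retained blocks. Let $u,v$ be $\mathcal F$-measurable vectors and $F$ an $\mathcal F$-measurable matrix. There is $C$ such that, for $n\ge C$ and $T\ge L^C$, each of the following holds with probability at least $1-e^{-L^2}$:*

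$$
|u'(X'X/T_0-\mathbf I)v|\le L^CT^{-1/2}\|u\|\|v\|, \tag{7}
$$

$$
\|XF\|\le L^C\big(\sqrt T\|F\|+\|F\|_F\big). \tag{8}
$$

**Proof.** Normalize so that $\|u\|,\|v\|\le1$ and $\sqrt T\|F\|+\|F\|_F\le1$. Replacing $F$ by $(FF')^{1/2}$, we may assume that $F$ is $n\times n$. Put $p=2\lceil L^2\rceil$ and $\ell=\lceil L^{4/\gamma_1}\rceil\le T_0$. The tail condition bounds the $L^{8p}$ norm of every unit projection of $x_t$ by $m_p=Cp^{1/\gamma_2}\ge1$.

Split the dates of the block into residue classes modulo $\ell$. For one class $J$, consider

$$
\Big(\sum_{t\in J}(u'x_t\,x_t'v-u'v)\Big)^p\qquad\text{and}\qquad
\operatorname{tr}\Big(\sum_{t\in J}F'x_tx_t'F\Big)^p. \tag{9}
$$

Each is a sum of at most $e^{3pL}$ monomials of degree at most $2p$ in the entries of the $x_t$. Their coefficients are $\mathcal F$-measurable and bounded by one.

Davydov's inequality states that $|\operatorname{Cov}(\xi,\xi')|\le8\alpha^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}$, where $\alpha$ is the mixing coefficient between $\xi$ and $\xi'$ (Hall and Heyde, 1980, Corollary A.2). Apply it to each monomial, removing the latest date repeatedly and bounding the $L^4$ norms by Hölder's inequality. It follows that replacing the $x_t$, $t\in J$, by independent copies that are independent of $\mathcal F$ changes the expectations of (9) by at most

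$$
16p\,e^{3pL}m_p^{2p}e^{-C_1L^4/2}\le1 .
$$

Now take independent copies and condition on $\mathcal F$. The Marcinkiewicz–Zygmund inequality bounds the expectation of the first expression by $(C\sqrt{pT}\,m_p^2)^p$. For the second we use the matrix Rosenthal inequality (Mackey et al., 2014, Corollary 7.4). It implies that, for independent positive semidefinite matrices $A_t$ and even $p\ge4$,

$$
\Big(\mathrm E\Big\|\sum A_t\Big\|_{S_p}^p\Big)^{1/p}\le2\Big\|\sum\mathrm EA_t\Big\|_{S_p}+4p\Big(\sum\mathrm E\|A_t\|_{S_p}^p\Big)^{1/p}.
$$

With $A_t=F'x_tx_t'F$, the right side is at most $2n^{1/p}T\|F\|^2+4pT^{1/p}m_p^2\|F\|_F^2\le L^C$.

Transfer both bounds to the dependent data and sum over the $\ell$ classes by Minkowski's inequality. Markov's inequality at order $p$ then gives (7) and (8). □

**Proposition 3.** *Under the conditions of Lemma 3, for each $I$ and $S$, with probability at least $1-Ce^{-L^2}$,*

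$$
\|\Omega\|+T^{-1/2}\|\Omega\|_F\le L^C(1+n/T)^{1/2}.
$$

**Proof.** By (1), $\operatorname{Var}(y_{I^c,t})$ has at most $q$ eigenvalues above $\kappa$. Collect them in a diagonal matrix $D$, and collect the others in $D_0$. In the corresponding eigenbasis,

$$
Y_s=[A_sD^{1/2},\ B_sD_0^{1/2}],\qquad Y_1Y_2'=A_1DA_2'+B_1D_0B_2',
$$

where the rows of $[A_s,B_s]$ are the coordinates of $x_t$ along fixed orthonormal vectors.

By (7), $A_s'A_s\succeq(T_0/2)\mathbf I$. By (8), $\|B_sD_0\|\le L^C(\sqrt T+\sqrt n)$. Apply (8) again in the second pilot block with the matrix $D_0B_1'$, whose Frobenius norm is at most $\sqrt T\|B_1D_0\|$. For $\xi=L^C(1+n/T)^{1/2}\ge\kappa$ we obtain

$$
\|B_1D_0B_2'\|\le T_0\xi,\qquad\|B_2D_0\|\le\sqrt{T_0}\,\xi .
$$

Since $A_1DA_2'$ has rank at most $q$, we have $\|Y_1Y_2'(\mathbf I-RR')\|\le T_0\xi$. Hence $\|A_1DA_2'(\mathbf I-RR')\|\le2T_0\xi$, and so

$$
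\|DA_2'(\mathbf I-RR')\|^2\le8T_0\xi^2 .
$$

Consider a population principal component with variance $D_{jj}>\xi$. Put $c=D_{jj}^{-1/2}A_2(A_2'A_2)^{-1}e_j$, so that $\|c\|^2\le2/(T_0\xi)$. In standardized coordinates, this component has coefficient vector $(DA_2'c,\,0)$. The variable $c'RR'Y_2y_{I^c,t}$ is a combination of the controls and has coefficient vector $(DA_2'RR'c,\ D_0B_2'RR'c)$. The residual variance of the component is at most the squared distance between these vectors, which is at most $9T_0\xi^2\|c\|^2\le18\xi$.

There are at most $q$ such components, and the remaining ones have covariance at most $\xi\mathbf I$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Therefore $\|\Omega\|\le(18q+1)\xi$. Finally, $\Omega$ has at most $q$ eigenvalues above $\kappa$, so $\|\Omega\|_F^2\le q\|\Omega\|^2+n\kappa^2$. □

For a $T\times N$ matrix $Y$ and $z\ge0$, define

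$$
\mathcal R_z(Y)=\Big((1+z)\mathbf I-\frac{z}{N+zT}YY'\Big)^{-1},
$$

and set $\mathcal R_z(Y)=\mathbf I$ if the matrix in parentheses is not positive definite. We call two sequences of laws *close* if their total variation distance tends to zero. By Pinsker's inequality, centered Gaussian laws are close if their covariance eigenvalues stay in a compact subset of $(0,\infty)$ and their covariances differ by $o(1)$ in Frobenius norm.

**Proposition 4.** *Let $N,T\to\infty$ with $\theta\ge1$ and $\zeta=\theta\sqrt{T/N}\to0$. Fix finitely many numbers $t_l>0$. Let $E$ be a $T\times N$ standard Gaussian matrix, and let $h_l\sim\mathcal N(0,\mathbf I_T)$ and $b_l\sim\mathcal N(0,(t_l\theta/N)\mathbf I_N)$, all independent. Put $Y=E+\sum_lh_lb_l'$. Then the law of $(Y,(h_l))$ is close to that of $(E,(\tilde h_l))$, where, given $E$, the $\tilde h_l$ are independent with laws $\mathcal N(0,\mathcal R_{t_l\theta}(E))$.*

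**Proof.** *Step 1: the law of $Y$.* First take one factor. Write $z=t_l\theta$ and $Z=E+hb'$. Condition on $\|h\|$ and $\|b\|$, which satisfy $\|h\|^2\le2T$ and $\|b\|^2\le2z$ with probability tending to one.

The likelihood ratio of $Z$ relative to $E$ then has second moment $\mathrm E\exp\{(h'h^*)(b'b^*)\}$, where $(h^*,b^*)$ is an independent copy with the same norms. A coordinate $\omega$ of a uniform unit vector in $\mathbb R^m$ satisfies $\mathrm Ee^{s\omega}\le e^{s^2/(2m)}$, and hence $\mathrm Ee^{s\omega^2}\le(1-2s/m)^{-1/2}$ for $0\le s<m/2$. So the second moment is at most $(1-16z^2T/N)^{-1/2}\to1$.

Thus $Z$ is close to $E$ in law. Removing the factors one at a time shows the same for $Y$.

The singular values of $E$ lie within $2\sqrt T$ of $\sqrt N$ with probability at least $1-2e^{-T/2}$ (Vershynin, 2012, Corollary 5.35). Consequently $\mathcal R_z(E)$, $\mathcal R_z(Z)$ and $\mathcal R_z(Y)$ are given by the inverse formula with probability tending to one, and each equals $\mathbf I+o_P(1)$ in spectral norm.

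*Step 2: the conditional law of one factor.* Put $s=z/N$ and $c=s/(1+sT)$, so that $4cT\le1/2$ eventually. Let $\mathbb Q$ be the law of $(h,Z)$ with density proportional to

$$
\mathbf 1\{\|h\|^2\le4T\}\exp\Big(-\tfrac12\|Z\|_F^2+\tfrac c2\|Z'h\|^2-\tfrac{1+z}2\|h\|^2\Big).
$$

Write $x=\|h\|^2$. Under $\mathbb Q$, the density of $h$ relative to $\mathcal N(0,\mathbf I)$ is proportional to

$$
\mathbf 1\{x\le4T\}e^{\psi(x)-\psi(T)},\qquad\psi(x)=-\tfrac z2x-\tfrac N2\log(1-cx).
$$

We have $\psi'(T)=0$, and $0\le\psi''\le2z^2/N$ on $[0,4T]$. So $0\le\psi(x)-\psi(T)\le C\zeta^2(x-T)^2/T$ on this interval. Bernstein's inequality for $\chi^2_T$ gives $\Pr(|x-T|>u\sqrt T)\le2e^{-u^2/C}$ for $u\le3\sqrt T$. The displayed function therefore tends to one in $L^1$, and the law of $h$ under $\mathbb Q$ is close to its true law.

Given $h$, the columns of $Z$ are independent centered Gaussians under both laws. Their true covariance is $\mathbf I+shh'$, and under $\mathbb Q$ it is $(\mathbf I-chh')^{-1}$. These differ only in the direction of $h$, where the ratio of the variances is

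$$
(1+sx)(1-cx)=1+\frac{s^2x(T-x)}{1+sT}=1+O_P(s^2T^{3/2}).
$$

The conditional Kullback–Leibler divergence is thus $O_P(Ns^4T^3)=o_P(1)$. Hence $\mathbb Q$ is close to the true law of $(h,Z)$.

Under $\mathbb Q$, for $Z$ in the event of Step 1, the law of $h$ given $Z$ is $\mathcal N(0,\mathcal R_z(Z))$ conditioned on $\|h\|^2\le4T$. Since $\mathcal R_z(Z)=\mathbf I+o_P(1)$, the conditioning has a vanishing effect. Thus redrawing $h$ from $\mathcal N(0,\mathcal R_z(Z))$ changes the true law of $(h,Z)$ by $o(1)$.

*Step 3: several factors.* Apply Step 2 to $Z_l=E+h_lb_l'$. The pair $(h_l,Z_l)$ is independent of the other pairs $(h_j,b_j)$. For $j\ne l$ we have $\|Z_lb_j\|^2=O_P(\theta T)$ and $\|h_jb_j'\|_F^2=O_P(\theta T)$. Hence $\|YY'-Z_lZ_l'\|_F=O_P(\theta T)$, and

$$
\|\mathcal R_{t_l\theta}(Y)-\mathcal R_{t_l\theta}(Z_l)\|_F=O_P(\zeta^2).
$$

So redrawing $h_l$ from $\mathcal N(0,\mathcal R_{t_l\theta}(Y))$ changes the joint law of $Y$ and all the factors by $o(1)$. Markov kernels contract total variation, so redrawing every factor in turn also changes it by $o(1)$. Finally, Step 1 allows us to replace $Y$ by $E$. □

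**Proof of Lemma 1.** In this proof, the constants in $O(\cdot)$ and $\lesssim$ depend only on $r$ and $M$. By Proposition 1, $\langle P,Q\rangle=\int P'\,d\mu\,Q$. The diagonal entries of the total mass $H_0$ are at most $M$.

*Step 1: $i$ dominates $j$.* Write the best linear predictor of $y_{i,t}$ from the other series as $\omega y_{j,t}+w'y_t$, with $\Pi w=w$. By (2),

$$
\omega^2+\|w_{G^c}\|^2\le1/K_{ii}\le1/\theta .
$$

The vector $v=e_i-\omega e_j$ satisfies $Wv=w$ and $v'(K_{II})^{-1}v=1/K_{ii}$. Since the $\phi_s$ vanish on $G$, we get $v'\mu([0,1])v\le(1+\tau)/\theta$. Hence

$$
\mu_{ii}([0,1])\le2(1+\tau+M)/\theta=O(1/C_*). \tag{10}
$$

The atom at zero gives $\langle P,P\rangle\ge(e_j'P(0))^2/K_{jj}$, and $K_{jj}\le1$. Applying the Cauchy–Schwarz inequality separately on $[0,1]$ and on $(1,\infty)$, and using (10), bounds $\langle P,e_i\rangle$. Together these give

$$
(e_j'P(0))^2\le\langle P,P\rangle,\qquad
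\langle P,e_i\rangle^2\le2M\langle P,xP\rangle+O(1/C_*)|P|^2. \tag{11}
$$

When $|P|=1$, replacing $H_l$ by $\tilde H_l$ changes each inner product in (5) by $O(1/C_*)$. Using $(a+b)^2\le2a^2+2b^2$, we see that $i$ dominates $j$ once $C_*$ is large relative to $1/\delta$.

*Step 2: a consequence of mutual domination.* Suppose that $j$ also dominates $i$. For $C_*$ large relative to $1/\delta$, the true moments then satisfy

$$
(e_i'P(0))^2\le\langle P,P\rangle+2\delta|P|^2,\qquad
\langle P,e_j\rangle^2\le8M\langle P,xP\rangle+3\delta|P|^2 \tag{12}
$$

in the degree ranges of (5). Let $\nu$ be $\mu$ plus $\delta\mathbf I_2$ times Lebesgue measure on $[0,1]$. Define the norms

$$
\|P\|_0^2=\int P'\,d\nu\,P,\qquad\|P\|_1^2=\int xP'\,d\nu\,P .
$$

For $\deg P\le d$ we have $|P|^2\lesssim\int_0^1x\|P(x)\|^2dx$, so the added measure absorbs the error terms in (11) and (12). For constant vectors $u$, and with constants that do not depend on $\delta$, we obtain

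$$
\begin{aligned}
&\|u\|_0\lesssim\|u\|,\\
&\|P(0)\|\lesssim\|P\|_0&&(2\deg P\le d),\\
&\Big|\int P'\,d\nu\,u\Big|\lesssim\|u\|\,\|P\|_1&&(2\deg P+1\le d).
\end{aligned} \tag{13}
$$

Write $P=u+xQ$ with $\deg P\le m$. We claim that

$$
\|Q\|_1+|P|\lesssim\|P\|_0\quad\text{if }2m\le d,\qquad\quad
\|P\|_0\lesssim\|P\|_1\quad\text{if }2m+1\le d. \tag{14}
$$

We use induction on $m$, noting that $Q=0$ when $m=0$. By (13), $\|u\|+\|xQ\|_0\lesssim\|P\|_0$. The induction hypothesis gives $|Q|\lesssim\|Q\|_0\lesssim\|Q\|_1$. Hence

$$
\|Q\|_1^2\le\|Q\|_0\|xQ\|_0\lesssim\|Q\|_1\|P\|_0,
$$

and the first claim follows. If $2m+1\le d$, then

$$
\|P\|_0^2=\int P'\,d\nu\,u+\int xP'\,d\nu\,Q\lesssim\|P\|_1(\|u\|+\|Q\|_1)\lesssim\|P\|_1\|P\|_0,
$$

which is the second claim.

*Step 3: contradiction.* By Proposition 1, at most $d=r+1$ of the $\lambda_s$ exceed $\kappa$. On polynomials of degree at most $\lfloor d/2\rfloor$, impose the linear constraint $\phi_s'WP(\lambda_s/\tau)=0$ for each of them. All other atoms of $\mu$ lie in $[0,\kappa/\tau]$, and $\kappa/\tau\le M/C_*$.

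If $d$ is odd, the polynomial space has dimension $d+1$. So some $P$ with $|P|=1$ meets the constraints, and it satisfies $\|P\|_1^2=O(\delta+1/C_*)$.

If $d$ is even, the dimension is $d+2$, and we can also impose $e_j'P(0)=0$. On $[0,\kappa/\tau]$ the resulting $P$, with $|P|=1$, is a bounded multiple of $e_i$ plus $O(1/C_*)$. By (10), $\|P\|_0^2=O(\delta+1/C_*)$.

In both cases (14) gives $1\lesssim\delta+1/C_*$. This is false if we first choose $\delta$ small and then $C_*$ large. □

**Proof of Lemma 2.** Here $W$ is a vector $w$. By Proposition 1,

$$
V=\frac1{K_{ii}}+\max_a\sum_s\lambda_s\,p_a(\lambda_s/\tau)(\phi_s'w)^2 .
$$

(i) At most $r$ of the $\lambda_s$ exceed $\tau$. Use the corresponding values $\tau/\lambda_s$ as entries of $a$, and set the other entries to zero. Every term of the sum is then nonnegative, so $V\ge1/K_{ii}\ge1$.

(ii) For $x\ge0$ we have $p_a(x)\le(1-x)_+$. For $\lambda\ge1$ we have $\lambda(1-\lambda/\tau)_+\le\tau-1$. By Proposition 1(ii) and (2), $\sum_s(\phi_s'w)^2\le\|w_{G^c}\|^2\le1/K_{ii}$. Hence $V\le\tau/K_{ii}\le\tau/\theta$. □

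**Proof of Lemma 3.** Fix $I$ and $S$, and write $\|u\|_\Gamma^2=u'\Gamma u$. The controls span the same variables as $Z'x_t$, where $Z$ depends only on the pilot blocks and has at most $q+2\bar k$ orthonormal columns. Put $\bar u=(\mathbf I-ZZ')\Sigma^{1/2}u$, so that $u'\Gamma v=\bar u'\bar v$.

In main block $l$, let $\Delta=X'X/T_0-\mathbf I$. By (7), $\|Z'\Delta Z\|\le1/2$ with probability at least $1-Ce^{-L^2}$. On this event the least squares formula gives

$$
u'(\hat\Gamma_l-\Gamma)v=\bar u'\Delta\bar v-\bar u'\Delta Z(\mathbf I+Z'\Delta Z)^{-1}Z'\Delta\bar v .
$$

If $u$ and $v$ depend only on earlier retained blocks, (7) therefore yields

$$
|u'(\hat\Gamma_l-\Gamma)v|\le\varepsilon\|u\|_\Gamma\|v\|_\Gamma,\qquad\varepsilon=L^CT^{-1/2}, \tag{15}
$$

with probability at least $1-Ce^{-L^2}$. Taking $u=\phi_s$ for each $s$ gives

$$
\|\Pi(\hat\Gamma_l-\Gamma)v\|_\Gamma^2=\sum_s\lambda_s\big(\phi_s'(\hat\Gamma_l-\Gamma)v\big)^2\le\varepsilon^2\|\Omega\|_F^2\|v\|_\Gamma^2 .
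$$

Also $\|\Pi\Gamma v\|_\Gamma\le\|\Omega\|\|v\|_\Gamma$. So both $\Pi\Gamma v$ and $\Pi\hat\Gamma_lv$ have seminorm at most $\rho\|v\|_\Gamma$, where $\rho=\|\Omega\|+\varepsilon\|\Omega\|_F$. By Proposition 3, $\rho\le L^C(1+n/T)^{1/2}$.

For $i,j\in I$, put $u_s=(\Pi\Gamma)^se_j$, $v_0=e_i$ and $v_{s+1}=\Pi\hat\Gamma_sv_s$. Telescoping gives

$$
(\hat H_l-H_l)_{ji}=\sum_{s=0}^lu_{l-s}'(\hat\Gamma_s-\Gamma)v_s .
$$

The vectors in term $s$ depend only on blocks before main block $s$. By (15), the sum is at most $(l+1)M\varepsilon\rho^l$ in absolute value.

Over all $I$ and $S$ we have used $O(n^{2\bar k+3})$ events, each of which fails with probability at most $Ce^{-L^2}$. A union bound completes the proof. □

**Proof of Theorem 1.** In both parts, $\tau\ge1$ and $T\ge L^C(1+n/\tau^2)^{d/(d+1)}$. Let $C'$ be the constant of Lemma 3. On the event of that lemma, for $C$ large enough,

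$$
\max_{l\le d}\tau^{-l}\|\hat H_l-H_l\|\le L^{C'}2^{d/2}\Big(\frac1T+\frac{(n/\tau^2)^d}{T^{d+1}}\Big)^{1/2}\le\frac1L. \tag{16}
$$

Lemmas 1 and 2 hold for every admissible matrix $U$, so they apply to the estimated controls.

(i) When $G$ is compared with another set, we have $i\in G$, $j\notin G$ and $S\supseteq G\setminus\{i\}$. By Lemma 1, $G$ is therefore a winner. Two sets cannot beat each other, so the winners form a chain under inclusion. Every winner that contains a non-granular contains all of $G$, while the winner $G$ contains only granulars. Each granular thus lies in more winners than any non-granular.

(ii) The absolute values of the coefficients of $p_a$ sum to at most $2^d$. By (16), $|\hat V-V|\le2^d/L<\varrho$ uniformly. If $i\notin G$, the choice $A=G$ and Lemma 2(i) give $\hat W_i>1-\varrho$. If $i\in G$, the choice $B=G$ and Lemma 2(ii) give $\hat W_i<\tau/\theta+\varrho\le1-\varrho$. □

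**Proof of Corollary 1.** The scores $\hat s_i$ are invariant to a common rescaling of the data. We may therefore assume in both parts that the smallest eigenvalue of $\Psi$ is one. The regression of $y_{G^c,t}$ on $y_{G,t}$ is model (1) with no factors, $\beta=\Phi$ and $\Sigma_\epsilon=\Psi$. For $i\in G$,

$$
K_{ii}\ge\Phi_i'\Psi^{-1}\Phi_i\ge(1+c)\kappa_\Psi .
$$

So Assumption 1 holds with $r=0$, $\kappa=\kappa_\Psi$ and $\theta=(1+c)\kappa$. Part (ii) follows from Theorem 1(ii).

For part (i), (16) with $\tau=1$ shows that $\hat H_0$ and $\hat H_1$ have errors that are uniformly $o(1)$. For $j\notin G$ we have $H_0\ge1$ for every $S$, and $H_0\le\kappa$ when $S=G$. Hence $1-o(1)\le\hat\tau\le\kappa+o(1)$.

For $j\notin G$, Lemma 2(i) at $\tau=\max(\kappa,\hat\tau)$ gives $\hat s_j\ge1/\kappa-o(1)$. For $i\in G$, note that $V=H_0-H_1/\tau$ is nondecreasing in $\tau$. With $B=G$, Lemma 2(ii) thus gives $V\le\max(\tau,1)/\theta$. Hence $\hat s_i\le1/\theta+o(1)$, and the claim follows. □

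**Proof of Theorem 2.** Put $d=r+1$ in part (i) and $d=2r+1$ in part (ii). We first treat $k=1$ and set $N=n-2$.

The hypothesis forces $n/\theta^2\to\infty$. A procedure can ignore observations, so we may increase $T$, keeping the hypothesis, and assume that $T\to\infty$. With $\zeta=\theta\sqrt{T/N}$, the hypothesis becomes $\sqrt T\zeta^d\to0$. In particular $\zeta\to0$.

*Step 1: two series with matching moments.* Let $t_l=2Ma^{l-1}$ for $l=1,\dots,d$, with a constant $a\ge2$. Put $w_l=\prod_{s\ne l}t_s/|t_s-t_l|$. Lagrange interpolation gives

$$
\sum_{l\text{ odd}}w_l\,p(t_l)=p(0)+\sum_{l\text{ even}}w_l\,p(t_l)\qquad\text{whenever }\deg p<d. \tag{17}
$$

For $l\ge2$ we have $w_l\to0$ as $a\to\infty$. Fix $a$ so large that $v=\sum_{\rm odd}w_l=1+\sum_{\rm even}w_l$ is at most $M$.

Take $E,h_l,b_l$ as in Proposition 4, and an independent $h_0\sim\mathcal N(0,\mathbf I_T)$. For $J\subseteq\{1,\dots,d\}$ define

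$$
y^{\rm o}=\sum_{l\text{ odd}}\sqrt{w_l}\,h_l,\qquad
y^{\rm e}=h_0+\sum_{l\text{ even}}\sqrt{w_l}\,h_l,\qquad
Y_J=E+\sum_{l\in J}h_lb_l' .
$$

*Step 2: the panels.* For ranking, compare $(y^{\rm o},y^{\rm e},Y_{\rm all})$ with $(y^{\rm e},y^{\rm o},Y_{\rm all})$. Given the loadings, each is a serially independent Gaussian panel of the form (1) with $\Sigma_\epsilon=\mathbf I$. Its only granular is $y^{\rm o}$, with shock $\sqrt{w_1}h_1$. Its $r$ latent factors are $h_2,\dots,h_d$.

For selection, compare $(y^{\rm o},Y_{\rm odd})$ with $(y^{\rm e},Y_{\rm even})$, adding one independent standard Gaussian series to each. The first has one granular and $r$ latent factors. The second has no granular and $r$ latent factors.

Let $B=(b_1,\dots,b_d)$. In probability, $B'B/\theta\to\operatorname{diag}(t_l)$ and the largest row norm of $B$ tends to zero. So with probability tending to one, $M\theta\mathbf I\preceq B'B\preceq2t_d\theta\mathbf I$ and all variances are at most $M$. On this event, the residual variance of the granular given the other series is at most $v/(M\theta)\le1/\theta$. Hence Assumption 1 holds. Conditioning the loadings on this event changes each mixture law by $o(1)$.

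*Step 3: the mixtures are close.* By Proposition 4, up to $o(1)$ in total variation, we may replace $Y_J$ by $E$ and draw $y^{\rm o}$ and $y^{\rm e}$ as conditionally independent centered Gaussians with covariances

$$
F^{\rm o}=\sum_{l\text{ odd}}w_l\mathcal R_{t_l\theta}(E),\qquad
F^{\rm e}=\mathbf I+\sum_{l\text{ even}}w_l\mathcal R_{t_l\theta}(E).
$$

Both equal $v\mathbf I+o_P(1)$ in spectral norm, and both are diagonal in an eigenbasis of $EE'$.

Put $\varphi=T/N$. For an eigenvalue $x$ of $EE'$, let $\omega=(x-N-T)/N$. With probability tending to one, $|\omega|\le5\sqrt\varphi$ for all eigenvalues. The corresponding eigenvalue of $\mathcal R_z(E)$ is

$$
\frac{1+z\varphi}{1-z\omega+z^2\varphi}.
$$

This function of $z$ equals one at zero. It is analytic and bounded by 4 on the complex disc $|z|\le1/(12\sqrt\varphi)$. By Cauchy's estimates, at $z=t_l\theta$ it differs from its Taylor polynomial of degree $d-1$ by $O(\zeta^d)$, uniformly in $\omega$. The Taylor polynomials cancel in $F^{\rm o}-F^{\rm e}$ by (17). Hence

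$$
\|F^{\rm o}-F^{\rm e}\|_F=O_P(\sqrt T\zeta^d)=o_P(1).
$$

In each problem the two mixtures are therefore close. Their correct answers are incompatible, so the two average error probabilities of any procedure sum to at least $1-o(1)$. This proves the theorem for $k=1$.

*Step 4: general $k$.* Apply the construction to half of the series. Under both hypotheses, let the other half be the same independent Gaussian panel, with no latent factors, unit shock variances and $k-1$ granulars. Give these granulars loadings of squared norm $\theta$, spread evenly over disjoint sets of order $n$ series. Assumption 1 still holds for large $n$, and the added series do not change the total variation distance. □
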